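# CONDITIONS FOR REPRESENTING STATE DIAGRAMS WITH ONE ERROR STATE AS GENERAL ALL OR NONE MODELS

Claude

*Autonomous unpublished manuscript*

A state diagram with one error state and any number of success states is given, and its transition probabilities may depend on finitely many preceding states. This paper determines exactly when the probabilities can be chosen so that the responses follow the General All or None model after the first error. One criterion applies when transitions may be suppressed, and another when all must remain possible. Both are decidable, and the second is at least as hard as deciding whether a polynomial system has a real solution. For factor codes with an unambiguous symbol, the criteria decide whether the code is Markovian and whether a Markov input attains its capacity. They also disprove a conjecture of Han, Marcus, and Wu.

The General All or None model (G. A. N.) of Greeno and Steiner [1964] has an absorbing state, a presolution success state, and an error state, with transition matrix

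$$
(1)\qquad P=\begin{bmatrix}1&0&0\\0&1-w&w\\u&(1-u)(1-v)&(1-u)v\end{bmatrix}.
$$

We take $0<u,v,w<1$. From the first error onward, (1) says that errors form a terminating renewal process, in which the next error comes $n$ trials later with probability

$$
(2)\qquad f_1=(1-u)v,\qquad f_n=(1-u)(1-v)w(1-w)^{n-2}\quad(n\ge2).
$$

Steiner and Greeno [1969] studied when a larger chain with given probabilities satisfies (1). They found that an eigenvector condition can take the place of lumpability, and they listed sufficient restrictions for chains with one error state and two success states. A theory, however, usually specifies its states and permitted transitions before any numbers. This raises three questions. Which diagrams can produce all-or-none data? Which can do so without suppressing a transition? Can either question be decided from the diagram?

Throughout, a *diagram* is a strongly connected directed graph on one error state $E$ and success states $S_1,\dots,S_M$. Diagrams with several error states are not treated. An *expansion* is a process on the diagram whose transition probabilities depend on the last $k$ states, for some finite $k$. It may also jump to an absorbing learned state, with unrestricted probabilities of the same kind. It is *positive* if every edge of the diagram has positive probability after every history leading to it. For fixed $k$ our questions concern finitely many polynomial equations. The difficulty is that $k$ is not given.

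The same difficulty is known in symbolic dynamics. Let $X$ be the set of two-sided paths in the diagram, and let $\pi:X\to Y$ record only the errors and successes. Up to recoding, these maps are the *factor codes with an unambiguous symbol* on irreducible shifts of finite type. Three properties have been studied, where "Markov" means stationary and of any finite order.

(I) $Y$ is of finite type and $\pi$ is *Markovian*: some fully supported Markov measure on $X$ has a Markov image. Boyle and Tuncel [1984] proved that every fully supported Markov measure on $Y$ is then the image of one on $X$. Boyle and Petersen [2011, Problem 3.3] ask for a procedure deciding whether a factor map is Markovian.

(II) Some Markov measure on $X$, with any support, maps to the measure of maximal entropy on $Y$. Equivalently, a Markov input attains the capacity of the channel $\pi$. Marcus, Petersen, and Williams [1984] showed that this can fail.

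(III) Some shift of finite type inside $X$ is mapped finite-to-one onto $Y$.

Han, Marcus, and Wu [2023] characterized (III) for the special diagrams called spoke graphs, and conjectured that (II) and (III) are equivalent for them. We characterize all three properties for every diagram with one error state. Theorem 1 treats (II) and (III), and Theorem 2, the main result, treats (I).

## Analysis of Diagrams With One Error State

### *Recurrence Analysis*

An *excursion* of length $n\ge1$ is a path $x_0\cdots x_n$ with $x_0=x_n=E$ and no $E$ between. We put $x_t=E$ for $t<0$ and $t>n$. Let $\Lambda$ be the set of excursion lengths.

*Definition 1.* A *weight* is a function on excursions of the form

$$
(3)\qquad W(x)=\prod_{t=1}^n\varphi(x_{t-k},\dots,x_{t+k}),\qquad\varphi\ge0,
$$

for some $k\ge 1$. It is *positive* if $\varphi>0$, and *integral* if $\varphi$ has integer values. Let $g(n)$ be the total weight of the excursions of length $n$. The weight is *flat* if $g(n)=1$ for all large $n\in\Lambda$.

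A weight may be changed freely on finitely many excursions, since for large $k$ each window of a short excursion displays all of it.

*Lemma 1.* Let $f_n$ be positive on $\Lambda$ and zero elsewhere, with $\sum f_n\le1$ and $f_n=c\beta^n$ for all large $n\in\Lambda$. Some expansion has errors forming a renewal process with gap probabilities $f_n$ if and only if there is a flat weight. The same holds for positive expansions and positive weights. If $\sum f_n=1$, the expansion may be taken stationary.

*Proof.* In an expansion, the probability that a given error is followed by the excursion $x$ is a function of the first $k$ states of $x$, times the later transition probabilities. This is a weight, and dividing by $c\beta^n$ makes it flat.

Conversely, multiply a flat weight by $c\beta^n$ and adjust the short excursions so that $g(n)=f_n$ for all $n$. After each error, independently choose $x$ with probability $W(x)$, and enter the learned state with the remaining probability. Let $H(x_0\cdots x_t)$ be the total weight of the excursions with that beginning. The probability of the next state is $H(x_0\cdots x_{t+1})/H(x_0\cdots x_t)$. The factors in (3) centered at or before $t-k$ cancel, so this probability depends on only the last $2k$ states. Both constructions preserve positivity. The mean gap is finite, which gives a stationary version when $\sum f_n=1$. ∎

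The measure of maximal entropy on $Y$ is the renewal process with $f_n=\beta^n$ on $\Lambda$, where $\sum_{n\in\Lambda}\beta^n=1$ [see Han et al., 2023, Section 2]. It is Markov when $Y$ is of finite type. Hence (II) holds exactly when there is a flat weight. For $Y$ of finite type, (I) holds exactly when there is a positive flat weight.

By (2), an expansion can satisfy (1) only if $\Lambda=\{1,2,\dots\}$. In that case a flat weight is necessary and sufficient, and a positive expansion requires a positive flat weight. The values of $u,v,w$ make no difference.

*Lemma 2.* Property (III) holds if and only if there is an integral flat weight.

*Proof.* A code on an irreducible shift of finite type is finite-to-one exactly when it has no *diamond*, that is, no two distinct points with the same image that differ in finitely many places [Lind & Marcus, 1995, Theorem 8.1.16].

An integral flat weight can be adjusted to select exactly one excursion of each length in $\Lambda$. The stationary chain of Lemma 1 is then supported on an irreducible shift of finite type mapping onto $Y$. A diamond could be enclosed between two errors, and would give two selected excursions of equal length. So (III) holds.

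Conversely, let $Z$ be as in (III). We may replace $Z$ by an irreducible component of maximal entropy, because a proper subshift of the irreducible sofic shift $Y$ has smaller entropy. Let $k$ exceed the memory of $Z$. Index a matrix $G_n$ by the $k$-blocks of $Z$ ending in $E$, and let it count the excursions of length $n$ leading from one block to another. Products of the $G_n$, $n\in\Lambda$, have entries 0 and 1 because there are no diamonds. They are nonzero because $Z$ maps onto $Y$.

We use a standard argument for unambiguous automata [Berstel, Perrin, & Reutenauer, 2010]. Let $F$ be an idempotent in the minimal ideal of this finite semigroup, so that the matrices $FG_nF$ lie in a group with identity $F$. Let $R$ and $L$ consist of the columns and rows of $F$ whose diagonal entry is 1. If $F_{ij}=1$, the unique three-step $F$-path from $i$ to $j$ has both interior points equal to the unique two-step midpoint. It follows that $F=RL$ and $LR=I$.

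Thus $LG_nR$ is a nonnegative integer matrix with a nonnegative integer inverse, hence a permutation matrix. If $l$ is a row of $L$ and $r$ is the sum of the columns of $R$, then $lG_nr=1$. The initial factor supplied by $l$, the indicators of the windows of $Z$, and the final factor supplied by $r$ form an integral flat weight. ∎

*Definition 2.* A *class* is a strongly connected component of the success states that contains a cycle. It is a *ring* if it consists of a single cycle, and *branching* otherwise. Let $d_K$ be the period of the class $K$, let $b_K$ be a fixed state in it, and let $D$ be the least common multiple of the periods.

If there are no classes, $\Lambda$ is finite and every weight is flat. We assume there is at least one. From now on paths have no $E$ in their interior, and we write $E'$ for $E$ as a terminal point. Put $b_E=E$, $b_{E'}=E'$, and $d_E=d_{E'}=0$. Write $A<B$ if $A\ne B$ and a path leads from $A$ to $B$. A *pair* is any $(A,B)$ with $A<B$, other than $(E,E')$.

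For a pair, let $T_{AB}$ be the set of integers congruent modulo $D$ to the length of a path from $b_A$ to $b_B$. At each state of $K$ there are closed paths through $b_K$ of every large length divisible by $d_K$. Therefore $T_{AB}$ is a union of residue classes modulo $\gcd(d_A,d_B)$, called the *phases* of the pair, and every large member of $T_{AB}$ is a path length. Put

$$
P_K=T_{EK},\qquad Q_K=T_{KE'},\qquad \Lambda_K=P_K+Q_K .
$$

An excursion meeting $K$ has length in $\Lambda_K$, and $\Lambda$ agrees with $\bigcup\Lambda_K$ for large $n$.

*Theorem 1.* A flat weight exists if and only if, for each ring $K$, there are nonnegative functions $p_K,q_K$ on the integers modulo $d_K$, vanishing outside $P_K,Q_K$ respectively, such that

$$
(4)\qquad h(n)=\sum_{\text{rings }K}\ \sum_{r\bmod d_K}p_K(r)\,q_K(n-r)
$$

satisfies:

(A) $h(n)\le1$ for all $n$;

(B) $h(n)=1$ whenever $n$ belongs to some $\Lambda_K$, but to none with $K$ branching.

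An integral flat weight exists if and only if $p_K,q_K$ can be taken integer-valued.

*Proof.* Let $W$ be flat. An excursion making at least $2k$ full turns of a ring $K$, counted from $b_K$, is said to *dwell* in $K$. It is uniquely of the form $\xi\gamma^j\eta$, where $\gamma$ is one turn, $\xi$ ends with the first $k$ turns, and $\eta$ begins with the last $k$. By (3) its weight has the form $a(\xi)\theta_K^j\,b(\eta)$.

Call $K$ *active* if $\theta_K\ge1$ and some excursion of positive weight dwells in it. Since $g$ is bounded, an active ring has $\theta_K=1$, $\sum a(\xi)<\infty$, and $\sum b(\eta)<\infty$. No excursion of positive weight dwells in two active rings. Otherwise, adding turns to both would give arbitrarily many excursions of equal length and of that same weight.

For active $K$ put

$$
p_K(r)=\sum_{|\xi|\equiv r}a(\xi),\qquad q_K(r)=\sum_{|\eta|\equiv r}b(\eta),
$$

and use zero for the other rings. These numbers are integers if $W$ is integral. The excursions of length $n$ dwelling in active rings have total weight $h(n)+o(1)$. Since $h$ is periodic, (A) follows.

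For $n$ as in (B), excursions meet no branching class, so their number is polynomial in $n$. One that has positive weight and dwells in no active ring spends all but boundedly many steps in rings with $\theta_K<1$. The total weight of these tends to zero, which gives (B).

For the converse, choose for each ring an entry path $\xi_r$ for each phase $r$ of $P_K$, and an exit path $\eta_s$ for each phase $s$ of $Q_K$. For large $j$, give $\xi_r\gamma^j\eta_s$ the weight $p_K(r)q_K(s)$. These excursions contribute $h(n)$.

The number of closed paths in a branching class grows exponentially. So for a large multiple $\ell$ of $D$, each branching class has $\ell$ closed paths at $b_K$ of length $\ell$, none a proper power or a rotation of another. To each residue $r$ modulo $\ell$ lying in some branching $\Lambda_K$, assign its own such path $\gamma$, with one entry $\xi$ and one exit $\eta$ of total length congruent to $r$. Give $\xi\gamma^j\eta$ the weight $1-h(r)$ for large $j$. Give all other excursions weight zero.

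This function has the form (3). Windows much longer than all the chosen paths can check that the middle of an excursion follows one of the chosen periodic sequences, and the two end windows identify the entry and the exit. The weight is flat, and it is integral if $p_K,q_K$ are. ∎

*Example 1.* Let $S_1\to S_2\to S_3\to S_1$ be a ring. Join $E$ in both directions to $S_1$ and to $S_2$, and give $E$ a loop. Every response sequence is possible. Here $P_K$ and $Q_K$ each consist of two residues modulo 3. A nonzero real function supported on two residues has a nonzero Fourier coefficient at $e^{2\pi i/3}$, so (4) cannot equal 1 identically. No expansion of this diagram, of any order, satisfies (1).

### *Matrix Analysis*

When all transitions must remain possible, unwanted classes cannot be switched off. Each contributes exponential terms to $g(n)$, and those terms have to cancel exactly. The next definition identifies where negative contributions are available.

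*Definition 3.* A *ranking* is an ordered partition of the classes into levels $0,1,2,\dots$, with level 0 the highest. A pair *belongs to level* $j$ if each of its members is $E$, $E'$, or a class of level $j$. A phase of such a pair is *free* if some path from $b_A$ to $b_B$ with length in that phase meets a class, other than $A$ and $B$, at level $j$ or a higher level. Otherwise the phase is *bound*.

A real polynomial is *admissible* for $(A,B)$ if its exponents lie in $T_{AB}$. We write $F[n]$ for the coefficient of $z^n$ in $F$.

*Theorem 2.* A positive flat weight exists if and only if there is a ranking, and an admissible polynomial $t_{AB}$ of degree less than $MD$ for each pair belonging to a level, with the following properties. Put

$$
(5)\qquad H_j(z)=\sum_{\substack{K_1<\dots<K_r\text{ in level }j\\ r\ge1}}\frac{t_{EK_1}t_{K_1K_2}\cdots t_{K_rE'}}{(1-z^{d_{K_1}})\cdots(1-z^{d_{K_r}})}.
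$$

(A) The coefficients of $t_{AB}$ in each bound phase have a positive sum.

(B) $H_0[n]=1$ for all large $n\in\Lambda$.

(C) For $j\ge1$ and all large $n$, $H_j[n]=0$ unless $n\in\Lambda_K$ for some branching class $K$ at a level higher than level $j$.

*Proof of necessity.* Let $W$ be positive and flat. Take the last $2k$ states as a new state. This gives a finite graph with positive edge weights, whose paths from source to sink are the excursions, with weights $W$. Its components containing cycles are the sets $\hat K$ of windows lying within one class. Each $\hat K$ has period $d_K$, and is a single cycle if $K$ is a ring.

Let $\lambda_K$ be the Perron root of $\hat K$. Since $g$ is bounded and does not tend to zero, the largest root is 1. Rank the classes by decreasing $\lambda_K$, with equal roots sharing a level.

Fix a level $j$, with root $\lambda$. Delete $\hat K$ for every higher branching class $K$. This changes $g(n)$ only at the lengths excepted in (C). For each class $K$ of level $j$, mark one window in $\hat K$ ending at $b_K$. Cutting paths at their first and last visits to the marks gives

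$$
(6)\qquad \sum_n g(n)z^n=G_{EE'}+\sum G_{EK_1}R_{K_1}G_{K_1K_2}\cdots R_{K_r}G_{K_rE'} .
$$

Here $R_K$ counts closed paths at the mark of $K$, and $G_{AB}$ counts paths from $A$ to $B$ with no mark in their interior.

No $G_{AB}$ has a pole on $|z|=1/\lambda$. Indeed, lower classes have spectral radius less than $\lambda$, as do classes of level $j$ with their marks removed, while every eigenvalue of a higher ring has modulus greater than $\lambda$. In a bound phase no higher class occurs. That part of $G_{AB}$ is therefore a nonzero series with nonnegative coefficients, converging at $1/\lambda$.

By the Perron–Frobenius theorem, $U_K(z)=(1-z^{d_K})R_K(z/\lambda)$ is a function of $z^{d_K}$, regular on the closed unit disc and positive at 1. Put $U_{E'}=1$. With $\delta=\gcd(d_A,d_B)$, each phase of $G_{AB}(z/\lambda)U_B(z)$ has the form $z^aF(z^\delta)$, where $0\le a<\delta$ and $F$ is rational and regular on the unit circle. Replace $F(x)$ by its polynomial remainder modulo $(1-x^{D/\delta})^M$, and add the phases to obtain $t_{AB}$. Values at 1 are preserved, so (A) holds.

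There are at most $M$ classes. Hence $H_j(z)$ has the same principal parts on the unit circle as (6) evaluated at $z/\lambda$. For large $n$, then, $\lambda^nH_j[n]$ is the part of $g(n)$ contributed by eigenvalues of modulus $\lambda$. On a residue class modulo $D$ that is not excepted, $g(n)$ is eventually constant. Uniqueness of exponential-polynomial expansions gives (B) and (C). ∎

For sufficiency we must turn signed polynomials into positive weights on the given diagram. The first step uses elementary operations on polynomial matrices, a device familiar in symbolic dynamics [Boyle & Wagoner, 2004].

Fix a ranking. For $K$ in level $j$ put

$$
\lambda_K=(2M)^{-j},\qquad \Delta_K=1-(\lambda_Kz)^{d_K},
$$

and put $\Delta_E=\Delta_{E'}=1$. A *system* consists of admissible polynomials $t_{AB}$ for all pairs, together with an arbitrary polynomial $t_{EE'}$. List the classes in an order extending $<$, with $E$ first and $E'$ last. Let $\mathbf C$ be the upper triangular matrix with diagonal entries $\Delta_A$ and entries $-t_{AB}$ for $A<B$. Define

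$$
(7)\qquad \Gamma_{AB}=\Delta_A(\mathbf C^{-1})_{AB}\Delta_B=\sum_{\substack{A<K_1<\dots<K_r<B\\ r\ge0}}\frac{t_{AK_1}\cdots t_{K_rB}}{\Delta_{K_1}\cdots\Delta_{K_r}} .
$$

Every exponent in a term of (7) is congruent modulo $D$ to the length of a path through $K_1,\dots,K_r$. Suppose $(A,B)$ belongs to a level with value $\lambda$, and $a$ is a bound phase. Then only terms passing through lower classes contribute to that phase, so

$$
(8)\qquad V_{AB}(a)=\sum_{n\in a}\Gamma_{AB}[n]\lambda^{-n}
$$

converges absolutely.

*Lemma 3.* Let $n_0\ge1$ and $n_1\ge n_0+D$. Suppose all the numbers (8) are positive. Then there is a system with the same $\Gamma_{EE'}$ in which, for every pair, $t_{AB}$ has nonnegative coefficients, has no exponent below $n_0$, and has a positive coefficient at every exponent in $T_{AB}\cap[n_0,n_1]$.

*Proof.* We allow two moves, in which $K$ is a class. A *row move* adds $s$ times row $K$ to row $A<K$, with $s$ admissible for $(A,K)$. A *column move* adds $s$ times column $K$ to column $B>K$, with $s$ admissible for $(K,B)$. Both take systems to systems.

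A row move changes only column $K$ of $\mathbf C^{-1}$, so it preserves $\Gamma_{EE'}$. It subtracts $\Delta_Ks$ from $\Gamma_{AK}$, and subtracts $\Delta_Ks\,\Gamma_{A'A}/\Delta_A$ from $\Gamma_{A'K}$ for $A'<A$. In a bound phase, the series multiplying $\Delta_K$ involves only lower classes and converges absolutely at $1/\lambda_K$. Multiplication by $\Delta_K$ preserves phases, and $\Delta_K(1/\lambda_K)=0$. Thus the numbers (8) are preserved. The argument for column moves is symmetric.

We treat the columns from left to right. Suppose those before $B$ have the required form. Let $y=(t_{AB})_{A<B}$, omitting the entry $A=E$ when $B=E'$. Without altering earlier columns, the moves can add to $y$ any linear combination of these vectors:

(i) for a class $K<B$ and $0\le n\in T_{KB}$, the vector with $z^n\Delta_K$ in place $K$ and $-z^nt_{AK}$ in each place $A<K$;

(ii) if $B$ is a class, for $A<B$ and $0\le n\in T_{AB}$, the vector with $z^n\Delta_B$ in place $A$.

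Consider the space of admissible columns modulo these vectors. Reducing the entries from last to first shows that it is finite-dimensional, and is spanned by the monomials with exponent at least $n_0$. Let $\mathcal P$ be the convex cone generated by those monomials.

It suffices to show that $y$ is interior to $\mathcal P$. We can then subtract a small multiple of the sum of all admissible monomials with exponents in $[n_0,n_1]$ and remain in $\mathcal P$, which gives the required form. By separation, we must show that $\psi(y)>0$ for every nonzero linear functional $\psi$ that is nonnegative on $\mathcal P$.

Write $\psi(A,n)$ for its value on $z^n$ in place $A$, with $\psi(E,n)=0$ if $B=E'$. From (i),

$$
(9)\qquad \psi(K,n)=\lambda_K^{d_K}\psi(K,n+d_K)+\sum_{A<K}\sum_{i\ge n_0}t_{AK}[i]\,\psi(A,n+i).
$$

The double sum is nonnegative. So $\lambda_K^n\psi(K,n)$ is nonincreasing along each residue class modulo $d_K$, and has a limit $c(K,n)\ge0$ there.

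If $B$ is a class, (ii) shows that $\lambda_B^n\psi(A,n)$ has period $d_B$. Then $c(K,n)=0$ unless $\lambda_K=\lambda_B$. In this case we also put $\lambda_E=\lambda_B$ and $c(E,n)=\lambda_B^n\psi(E,n)$. If $B=E'$, terms with $A=E$ are omitted below. In all cases, $c(A,\cdot)$ can be nonzero only when $(A,B)$ belongs to a level, and it is constant on each phase.

Iterating (9) gives

$$
(10)\qquad \psi(K,n)=c(K,n)\lambda_K^{-n}+\sum_{A<K}\sum_i(\Gamma_{AK}/\Delta_K)[i]\;c(A,n+i)\,\lambda_A^{-n-i},
$$

with all terms nonnegative. Since $\psi\ne0$, $c$ is not identically zero.

Suppose $c(A,a)>0$ for a free phase $a$. There is then a class $K$ between $A$ and $B$ with $\lambda_K\ge\lambda_A$, together with $n\in T_{KB}$ and $i\in T_{AK}$ such that $n+i\in a$. Adjusting modulo $D$, we may take $n\ge0$ and $t_{AK}[i]>0$. By (10),

$$
\psi(K,n)\ge t_{AK}[i]\,c(A,a)\,\lambda_A^{-n-i}\sum_{m\ge0}(\lambda_K/\lambda_A)^{mD}=\infty,
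$$

which is impossible. So $c$ is supported on bound phases. Substituting (10) in $\psi(y)$ and using (7), we obtain

$$
\psi(y)=\sum_A\ \sum_{a\text{ bound}}c(A,a)V_{AB}(a)>0 .
$$

This completes the induction. ∎

*Proof of sufficiency in Theorem 2.* For a pair of level $j$, use the polynomial $t_{AB}((2M)^{-j}z)$. Use zero in every other place. In this system the numbers (8) are the sums in (A), and

$$
(11)\qquad \Gamma_{EE'}[n]=\sum_j(2M)^{-jn}H_j[n].
$$

*Step 1: a positive weight with totals (11).* Let $\rho_K\le M$ be the spectral radius of the adjacency matrix of $K$. Give each edge within $K$ the weight $\mu_K=\lambda_K/\rho_K$. Let $K^0$ be the cyclic subclass containing $b_K$. Let $l_K$ be the positive left eigenvector of the $d_K$-step weight matrix on $K^0$, scaled to have sum 1. Its eigenvalue is $\lambda_K^{d_K}$. For $E$ and $E'$, use the single state with $l=1$.

Choose $n_0\ge1$ so that, for every pair, each state of $A^0$ is joined to each state of $B^0$ by paths of every length $n\ge n_0$ in $T_{AB}$. Apply Lemma 3 with $n_1=(M+1)(2n_0+2D+1)$.

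A *link* is a path from some $x\in A^0$ to some $x'\in B^0$, where $(A,B)$ is a pair. Give a link of length $n$ the weight $t_{AB}[n]\,l_B(x')$, divided by the number of paths of length $n$ from $x$ to $x'$. A *stay* is a possibly empty path within $K$ from $K^0$ to $K^0$, weighted by its edges. Let $W(x)$ be the sum, over all ways of cutting $x$ into alternating links and stays, of the product of their weights.

Links of a given length deliver mass to $K^0$ in proportion to $l_K$. Stays therefore contribute the factor $1/\Delta_K$. By (7), $g(n)$ equals (11) for large $n$.

Every long excursion has $W(x)>0$. To see this, select the classes in which it spends at least $2(n_0+D)$ steps. In each, cut at states of $K^0$ lying between $n_0$ and $n_0+D$ steps from the two ends of the visit. All resulting links have admissible lengths in $[n_0,n_1]$. Give the short excursions any positive weights.

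It remains to check (3). Let $k_0$ be the largest degree of the $t_{AB}$. The *core* of a visit to a class is what remains after removing its first and last $k_0$ steps. Every cutting of positive weight puts each core inside a stay. Thus $W(x)$ is the product of $\mu_K$ for each core edge and of one factor for each remaining segment, depending only on that segment. These segments have bounded length and can be recognized in bounded windows. So $W$ is a positive weight.

*Step 2: cancellation within branching classes.* Put $e(n)=g(n)-1$ for $n\in\Lambda$. Consider a residue class modulo $D$ on which $e$ does not eventually vanish. By (B) and (C), it lies in $\Lambda_K$ for some branching $K$. Assign it to a highest such $K$. Only levels below $K$ contribute to $e$, so on this residue class, for large $n$,

$$
(12)\qquad e(n)=aJ^nb,
$$

where the real matrix $J$ has spectral radius at most $\lambda_K/(2M)\le\mu_K/2$. Rescale so that the entries of $b$ have modulus less than 1.

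Since $K$ is branching, it has two distinct first-return paths $\gamma,\gamma'$ at $b_K$. Let $N$ be a large multiple of $D$, exceeding $k_0$ and $2D$. A *codeword* is a path

$$
\gamma^N\gamma'^N\,\omega\,\gamma'^N,
$$

where $\omega$ is a string of $N$ of these loops, exactly $2D$ of which are $\gamma$. There are $\binom N{2D}$ codewords. They have a common length $\ell=O(N)$, divisible by $D$.

Two occurrences of codewords cannot share an edge, since each codeword ends in $\gamma'$ and contains $\gamma^N$ only at its beginning. Hence replacing one codeword by another neither creates nor destroys other occurrences. It also leaves $W$ unchanged, since only core edges are altered.

Fix a residue $r$ modulo $\ell$ assigned to $K$, and write $\mu=\mu_K$. Reserve for $r$ its own codewords $c_i^+$ and $c_i^-$, where $i$ indexes the rows of $J$. Only $O(N)$ codewords are needed in all, so enough are available.

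Choose an entry path to $b_K$ and an exit path from it, of lengths $s$ and $s'$ with $s+s'\equiv r\pmod\ell$. We can do this by lengthening, within $K$, paths of bounded length. For $m\ge1$, consider the excursions of length $n=s+s'+m\ell$ that contain $m$ prescribed consecutive codewords starting at time $s$. By the factorization in Step 1, their total weight is $C\mu^n$, where $C$ depends on neither $m$ nor the prescribed codewords. The chosen entry and exit show that $C$ is bounded away from zero as $N$ and $r$ vary.

Put

$$
(13)\qquad \Theta=\frac12\left(\frac J\mu\right)^{\ell},\qquad a'=-\frac{1}{2C}\,a\left(\frac J\mu\right)^{s+s'+\ell}.
$$

For large $N$, all entries of $\Theta$ and $a'$ have modulus less than 1. With $\sigma,\tau\in\{+1,-1\}$, multiply $W$ by the following positive factors:

- $1+\sigma a'_i$, if $c_i^\sigma$ begins at time $s$;
- $1+\sigma\tau\Theta_{ii'}$, for each occurrence of $c_i^\sigma$ immediately followed by $c_{i'}^\tau$;
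- $1+\sigma b_i$, if $c_i^\sigma$ ends $s'$ steps before the end of the excursion.

Do this for every $K$ and $r$. The result is again a positive weight.

Expand the product, and sum over the signs of the reserved codewords with everything else fixed. This is the familiar high-temperature expansion of an Ising chain. A term survives only if each sign occurs an even number of times. A nonconstant surviving term must therefore consist of unbroken chains of factors, each joining an initial factor to the final factor for the same $K$ and $r$. A long excursion has room for at most one such chain.

For large $n=s+s'+m\ell$, the change in $g(n)$ is consequently

$$
C\mu^n\,2^m\,a'\Theta^{m-1}b=-aJ^nb=-e(n).
$$

No other large length is affected. The new weight is flat, and Theorem 2 is proved. ∎

*Example 2.* Take a one-state ring $K_0$ and a two-state ring $K_1$, neither preceding the other. Let $K_1$ have one entry phase and one exit phase. A flat weight exists, since $K_1$ can be suppressed. No positive flat weight exists: placing $K_1$ in level 0 violates (B), and placing it lower violates (C).

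Now add a two-state ring $K_2<K_0$, incomparable with $K_1$ and having one entry phase. Put $K_0$ in level 0 and the other rings in level 1. Both phases of $(K_2,E')$ are free, so a negative coefficient in $t_{K_2E'}$ can cancel the contribution of $K_1$. A positive flat weight now exists, although no excursion meets both of the classes that cancel.

In summary, the unknown order $k$ has disappeared from both criteria. What matters is the periods of the classes, the phases of the paths among them, and which classes branch.

## Application of Matrix Analysis

*Theorem 3.* For diagrams with one error state, each of (I), (II), and (III) is decidable. So is the existence of an expansion satisfying (1), and of a positive expansion satisfying (1). The question whether a system of integer polynomial equations has a real solution reduces in polynomial time to the last of these problems.

*Proof.* Phases, and whether they are free, can be found by graph search with lengths recorded modulo $D$. The set $\Lambda$ is a regular set of integers, so we can decide whether it is finite, cofinite, or all of $\{1,2,\dots\}$. The shift $Y$ is of finite type exactly when $\Lambda$ is finite or cofinite [see Han et al., 2023, Section 2].

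Theorem 1 has finitely many conditions, since $h$ has period $D$. In its integral version the values may be restricted to 0 and 1, by (A). Theorem 2 has finitely many rankings. In (5), the denominator may be taken to be $(1-z^D)^M$, and the numerator then has degree at most $(M+2)MD$. Beyond that degree, $H_j[n]$ is a polynomial of degree less than $M$ on each residue class modulo $D$. So $M$ values in each class determine (B) and (C). Solvability of the resulting finite systems of real polynomial equations and inequalities is decidable [Tarski, 1951].

For the reduction, write each real unknown as a difference of positive unknowns, move negative terms across, and name all intermediate results. Replace the constant 1 by one more positive unknown. We obtain homogeneous equations of the forms

$$
x=y,\qquad x+y=z,\qquad xy=zt
$$

in positive unknowns, with no unknown repeated within an equation. Any solution can be scaled to be arbitrarily small.

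Use mutually incomparable rings of a common length $d$, with private entry and exit paths giving whatever phases we choose. All phases are bound and no class branches, so (C) rules out lower levels. Theorem 2 then asks that $p_K,q_K$ be positive on their phases and that (4) equal 1 at every covered residue. Thus each residue imposes one equation, namely that its contributions add to 1.

An unknown can be made to contribute at any set $Q$ of residues. Use a ring with $Q_K=Q$ and $P_K=\{0,a\}$, where the residues $a+Q$ are used by nothing else. These residues force $q_K$ to be constant, and the common contribution on $Q$ is an arbitrary positive number.

Two sums are equated by placing them at two residues and adding the same new unknown to both. For $xy=zt$, use a ring with two entry phases and two exit phases, covering four new residues. Its four contributions are arbitrary positive numbers subject to the product relation. Equate them to the four unknowns as just described.

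All these residues fit into a modulus $d$ of polynomial size. Give each uncovered residue a ring of its own, and add simple cycles through $E$ for the missing short lengths. Then $\Lambda=\{1,2,\dots\}$, and a positive expansion satisfying (1) exists exactly when the equations are solvable. ∎

The next result shows that every obstruction comes from periodicity.

*Theorem 4.* Suppose a diagram with one error state has $\Lambda=\{1,2,\dots\}$ and all its classes are aperiodic. Then for every $0<u,v,w<1$, it has a positive expansion satisfying (1) after the first error.

*Proof.* Each pair has one phase. If some class branches, put it alone in level 0, put the rest in level 1, and take all polynomials equal to 1. Condition (C) is then empty.

Otherwise, join two classes when they are comparable under $<$. Put one class from each connected component of this graph in level 0, with positive constants $t_{EK},t_{KE'}$ whose products add to 1. Give each remaining class its own level, in an order such that each is comparable with a higher class. Then $(E,K)$ or $(K,E')$ has a free phase. Set that polynomial to zero and the other to 1. Theorem 2 and Lemma 1 apply. ∎

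The vanishing of a free phase plays the part of the eigenvector condition of Steiner and Greeno [1969]: a class is visited, but its decay rate does not appear in the data. For the diagrams of Theorem 4, even an exact all-or-none fit cannot exclude any transition unless the order of the expansion or its parameters are also restricted.

## Application of Recurrence Analysis

A *spoke* is a ring with one entry path and one exit path, attached at the same state of the ring. A *spoke graph* consists of spokes and simple cycles through $E$, disjoint except at $E$. Each $\Lambda_K$ is then a single residue class. By Theorem 1, property (II) holds exactly when there are $c_K\ge0$ with

$$
(14)\qquad \sum_{K:\ n\in\Lambda_K}c_K=1\qquad\text{for every }n\in\bigcup_K\Lambda_K .
$$

Property (III), the case settled by Han et al. [2023], requires every $c_K$ to be 0 or 1. Their conjecture thus concerns fractional and integral covers by residue classes. Exact double covers that do not split into two exact covers are known in number theory, from an example of Choi reported by Porubský [1976]. The following construction uses that idea.

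*Theorem 5.* There is a spoke graph, with $Y$ the full shift on two symbols, that satisfies (I) and (II) but not (III). The conjecture of Han, Marcus, and Wu is therefore false.

*Proof.* Begin with five spokes whose residue classes are, in order,

$$
1\bmod2,\qquad 0\bmod3,\qquad 0\bmod10,\qquad 2\bmod6,\qquad 2\bmod15 .
$$

Cyclically consecutive classes meet, at $3,0,20,2,17$ respectively. The other five pairs of classes are disjoint. So no integer is covered more than twice.

Add spokes of period 30 until every integer is covered exactly twice. Add simple cycles through $E$ for the missing short lengths. Then $c_K=\tfrac12$ solves (14). It also satisfies Theorem 2 with all classes in level 0, so (I) and (II) hold.

Any solution of (14) must satisfy, on the first five spokes,

$$
c_1+c_2=c_2+c_3=c_3+c_4=c_4+c_5=c_5+c_1=1 .
$$

This forces all five values to be $\tfrac12$. There is no integral solution, and (III) fails by Lemma 2 and Theorem 1. ∎
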